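# On the Effect of Overspecifying the Dimension of Maximum Likelihood Network Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent space network models are fit in a dimension that the analyst must guess, and the usual advice is to guess high. The theory behind this advice concerns spectral embeddings under noise of constant variance, which excludes most binary networks. We determine what guessing high costs the maximum likelihood embedding when the edge variances are heterogeneous. Consider a dense network of latent dimension $r$, such as a binary random dot product graph or a logistic latent space model. In any fixed dimension $d>r$, every global maximizer of the likelihood has maximum row-wise error of exact order $n^{-1/4}\sqrt{\log n}$. The whole cost falls on the surplus coordinates: the leading $r$ coordinates have the same efficient Gaussian limit as if $r$ were known. The spectral embedding has no such guarantee under the same assumptions. The proof shows that maximizing the likelihood rescales the noise to have a doubly stochastic variance profile. It then establishes optimal delocalization for the solution of a nonconvex problem with no eigengap.

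## 1 Introduction

Many network models attach an unobserved vector in $\mathbb R^r$ to each vertex and let the law of an edge depend on the inner product of the vectors at its ends. The standard examples are the random dot product graph (RDPG; Athreya et al., 2018) and the logistic latent space model (Hoff et al., 2002; Ma et al., 2020). The vectors are usually estimated by the adjacency spectral embedding (ASE; Sussman et al., 2012) or by maximum likelihood. Both methods need a dimension $d$, and $r$ is rarely known.

Taing and Levin (2026) studied the ASE with $d\ne r$. They showed that $d<r$ can destroy consistency, whereas for $d>r$ every vertex is recovered with error at most $n^{-1/4}$ times a power of $\log n$. Their argument needs a doubly stochastic matrix of edge variances. They conjectured that this condition can be dropped, as it must be to cover binary networks. For the ASE it cannot be dropped altogether (Remark 2). The question behind the conjecture remains: is there a standard embedding for which too large a dimension is safe, however the variances are arranged?

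For maximum likelihood, vertex-level guarantees are available when the dimension is correct (Li et al., 2023; Tian et al., 2026), as they are for related estimators (Xie and Xu, 2023; Cui and Xu, 2026). These rest on curvature of the objective, which disappears when $d>r$. For overspecified likelihoods, Chen and Li (2022) bound the error in Frobenius norm, which does not exclude a badly wrong embedding of some vertices. Finer results concern least squares, where the solution is an eigendecomposition (Moon and Weidner, 2015; Mukherjee, 2023).

We show that maximum likelihood answers the question. For all fixed $d>r\ge1$ we find the exact order of its uniform error, show that its signal coordinates remain efficient, and identify the empirical law of its surplus coordinates.

The proof has two parts. First, the surplus coordinates, suitably rescaled, are approximate top eigenvectors of the *Sinkhorn-scaled* matrix of scores. Thus the likelihood creates the double stochasticity that Taing and Levin assume. Landa et al. (2022) use such a scaling deliberately, as a preprocessing step.

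Second, we prove delocalization. It is known for eigenvectors of generalized Wigner matrices (Erdős et al., 2012; Benigni and Lopatto, 2022), but does not pass to approximate eigenvectors. We use a cavity argument in the spirit of Aizenman et al. (2003) and El Karoui (2018), with a new substitute for convexity. One exceptional vertex would force the set of near-maximizers to be wide. Ordinary vertices could then exploit that width, and would gain more likelihood than an exact averaging identity allows.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm. The symbols $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{2,\infty}$ denote the spectral, Frobenius, nuclear and maximum row norms. The rows of $Y$ are the column vectors $y_i$, $Y_T$ is its restriction to rows in $T$, and $\circ$ is the entrywise product. The orthogonal group is $\mathbb O_d$.

"With high probability" means with probability at least $1-n^{-\kappa}$ for large $n$, where $\kappa$ is arbitrary and fixed. Constants $c,C>0$ depend only on $\kappa$, $d$ and the constants in the assumptions. We write $a\approx b$ if $\|a-b\|_F\le n^{-c}$, and $a\lessapprox b$ if $a\le b+n^{-c}$. When such a relation is a hypothesis, the exponents in the conclusion may depend on its exponent.

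## 2 Setup and Modeling

The latent positions $x_1,\dots,x_n\in\mathbb R^r$ are the rows of $X$. They are deterministic; for random positions, condition on them.

**Definition 1 (Inner Product Model).** Given densities $p(\cdot\mid\theta)$, the edges $A_{ij}=A_{ji}$, $i<j$, are independent with densities $p(\cdot\mid\theta_{ij})$, where $\theta_{ij}=x_i^\top x_j$.

**Definition 2 (Maximum Likelihood Embedding).** A $d$-dimensional maximum likelihood embedding $\hat Y$ is any maximizer of $\sum_{i<j}\log p(A_{ij}\mid y_i^\top y_j)$ over $\mathcal Y=\{Y\in\mathbb R^{n\times d}:\|Y\|_{2,\infty}\le R\}$.

### 2.1 Model Misspecification

Fix $r,k\ge1$ and let $d=r+k$. The likelihood is invariant under $Y\mapsto YW$ for $W\in\mathbb O_d$. We apply the Procrustes rotation, which makes $\hat Y^\top[X,0]$ symmetric and positive semidefinite, and write
$$\hat Y=[X+\hat\Xi,\ \hat Z],\qquad \hat\Xi\in\mathbb R^{n\times r},\quad \hat Z\in\mathbb R^{n\times k}.$$
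We assume the following for fixed $R,c_0,C_0>0$.

- **(A1)** $X^\top X\succeq c_0nI$ and $\|X\|_{2,\infty}\le R-c_0$.
- **(A2)** On $[-R^2,R^2]$, the first three derivatives of $\theta\mapsto\log p(a\mid\theta)$ are continuous and bounded by $C_0$, uniformly in $a$.
- **(A3)** On the same interval, $\mathrm{KL}(p(\cdot\mid\theta)\,\|\,p(\cdot\mid\theta'))\ge c_0(\theta-\theta')^2$.

**Remark 1.** These assumptions cover binary edges with logistic or probit link, and weighted RDPGs with Student or Cauchy noise. The binary RDPG is treated in Section 3.1. The eigenvalues of $X^\top X$ need not be distinct.

With $\Delta=YY^\top-XX^\top$, put
$$\ell_{ij}(t)=\log\frac{p(A_{ij}\mid\theta_{ij}+t)}{p(A_{ij}\mid\theta_{ij})},\qquad \ell(Y)=\sum_{i<j}\ell_{ij}(\Delta_{ij}),$$
and $\ell_{ii}=0$. The scores are $E_{ij}=\ell_{ij}'(0)$ and the observed informations are $J_{ij}=-\ell_{ij}''(0)$. Let $S=(s_{ij})$, where $s_{ij}=s(\theta_{ij})$ is the Fisher information. Besides (A1), the proofs use only that the $\ell_{ij}$ are independent with three bounded continuous derivatives, that $s$ is Lipschitz, and that for $i\ne j$
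$$\mathbb E\ell_{ij}(t)\le-ct^2,\qquad \mathbb EE_{ij}=0,\qquad \mathbb EE_{ij}^2=\mathbb EJ_{ij}=s_{ij}\asymp1.\tag{1}$$

Define
$$\mathcal I_i=\frac1n\sum_js_{ij}x_jx_j^\top,\qquad \xi_i^*=\frac1n\mathcal I_i^{-1}(EX)_i ,$$
and let $\Xi^*$ have rows $\xi_i^*$. This is the first-order error of an oracle that estimates $x_i$ by maximum likelihood, knowing $r$ and all other positions.

By Sinkhorn (1964), there are unique $w_i>0$ such that $\tau_{ij}=w_is_{ij}w_j$ satisfies $\sum_j\tau_{ij}=n$ for every $i$. This equation gives $w_i\asymp1$ and $|w_i-w_j|\le C|x_i-x_j|$. Set
$$D=\operatorname{diag}(\sqrt{w_i}),\qquad H=n^{-1/2}DED .$$

## 3 Theoretical Results

The first result describes both groups of coordinates. It is proved in Appendix C.

**Theorem 3.1 (Delocalization).** *Under (A1)–(A3), with high probability every maximum likelihood embedding satisfies the following.*

*(a) $\|\hat Z\|_F\asymp n^{1/4}$ and $\|\hat Z\|_{2,\infty}\le Cn^{-1/4}\sqrt{\log n}$.*

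*(b) $\|\hat\Xi-\Xi^*\|_{2,\infty}\le n^{-1/2-c}$.*

*(c) For every unit $e\in\mathbb R^k$, the empirical law of the numbers $n^{1/4}e^\top\hat z_i/\sqrt{2w_i}$ is within $n^{-c}$ of $N(0,1)$ in the Wasserstein distance $W_2$.*

This determines the cost of overspecification. The next two results are proved in Appendix A.

**Theorem 3.2 (Estimation Bounds).** *Under (A1)–(A3), with high probability every maximum likelihood embedding satisfies*
$$c\,\frac{\sqrt{\log n}}{n^{1/4}}\ \le\ \min_{W\in\mathbb O_d}\big\|\hat YW-[X,0]\big\|_{2,\infty}\ \le\ C\,\frac{\sqrt{\log n}}{n^{1/4}}$$
*and*
$$\max_{i,j}|\hat y_i^\top\hat y_j-x_i^\top x_j|\le C\,\frac{\log n}{\sqrt n}.$$
*Moreover, for each $i$, $\sqrt n\,\mathcal I_i^{1/2}\hat\xi_i$ converges in law to $N(0,I_r)$.*

The efficient coordinates can be found without knowing $X$. The off-diagonal block of $\hat Y^\top\hat Y$ is $\hat\Xi^\top\hat Z=O(n^{1/4})$, while the spectra of its diagonal blocks are separated by $cn$. Hence the top $r$ principal coordinates of $\hat Y$ equal $X+\hat\Xi$, up to a rotation and a row-wise error $O(n^{-3/4})$.

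### 3.1 Consistency for Binary Networks

In the binary RDPG, $A_{ij}\sim\operatorname{Bernoulli}(x_i^\top x_j)$. The log-likelihood is singular at $0$ and $1$, so (A2) fails. Nevertheless, the estimator needs no truncation.

**Corollary 3.3.** *Consider a binary RDPG with $X^\top X\succeq c_0nI$ and $c_0\le x_i^\top x_j\le1-c_0$ for all $i,j$. Theorems 3.1 and 3.2 hold for the maximizers of the likelihood over $\{Y\in\mathbb R^{n\times d}:0\le y_i^\top y_j\le1\text{ for all }i,j\}$, with $s(\theta)=1/\{\theta(1-\theta)\}$.*

**Remark 2.** The ASE can diverge under these hypotheses. Take $r=1$, $x_1=1/2$, and $x_j=t$ for $j>1$, with $t$ a small constant. Up to an error $O(t)$ in spectral norm,
$$n^{-1/2}A=n^{-1/2}XX^\top+e_1h^\top+he_1^\top .$$
Here $h$ is the rescaled noise in the first row, $|h|\asymp\sqrt t$, and $e_1,h$ are asymptotically orthogonal to $X$. By the Davis–Kahan theorem, the second eigenvector is within $O(\sqrt t)$ of $(e_1\pm h/|h|)/\sqrt2$. So the first row of the two-dimensional ASE has norm of order $n^{1/4}$. This mechanism is familiar in random matrix theory (Lee and Schnelli, 2016; Alt et al., 2021).

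## 4 Discussion

For likelihood embeddings of dense networks, overshooting by a fixed number of dimensions is safe whatever the variance profile. Edge parameters are estimated at the parametric rate up to a logarithm, and first-order inference on the signal coordinates is unaffected.

We have not treated sparse networks or growing $k$. The results concern global maximizers and do not show that any particular algorithm finds one. Finally, the appearance of $H$ suggests that the likelihood ratio statistic for dimension $r+1$ against $r$ has Tracy–Widom fluctuations of order $n^{1/3}$, as in the Gaussian model studied by Mukherjee (2023). Our estimates are not precise enough to prove this.

## A Bounds on Estimation Error

*Proof of Theorem 3.2.* Hoeffding's inequality gives $\|\Xi^*\|_{2,\infty}\le C\sqrt{\log n/n}$. The two upper bounds then follow from Theorem 3.1(a,b). The limit law follows from (b) and Lindeberg's theorem.

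For the lower bound, a law on $[-M,M]$ has squared $W_2$ distance at least $\mathbb E(|g|-M)_+^2$ from $g\sim N(0,1)$. So (c) gives $\|\hat Z\|_{2,\infty}\ge cn^{-1/4}\sqrt{\log n}$.

Let $W$ attain the minimum error $\varrho$, and split its last $k$ columns into blocks $W_{12}$ and $W_{22}$. Then $\|(X+\hat\Xi)W_{12}\|_F\le\varrho\sqrt n+\|\hat Z\|_F$, so $\|W_{12}\|\le C(\varrho+n^{-1/4})$. Hence $W_{22}$ is nearly orthogonal, and $\|\hat Z\|_{2,\infty}\le C(\varrho+n^{-1/4})$. ∎

*Proof of Corollary 3.3.* In the Bernoulli log-likelihood, replace $\log t$ for $t<c_0/2$ by its cubic Taylor polynomial at $c_0/2$. The new function is $C^3$, strongly concave on $[-1,2]$, and at least $\log t$ for $t>0$. The modified objective therefore has all the properties listed with (1), for $R=1$.

By Theorem 3.2, all inner products at its maximizers lie in $[c_0/2,1-c_0/2]$, where the two objectives agree. The modified objective dominates the original, so the two have the same maximizers. ∎

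## B Basic Results from Spectral Methods

We use the following known facts.

**(T1)** A convex 1-Lipschitz function of independent bounded variables deviates from its mean by more than $t$ with probability at most $Ce^{-ct^2}$ (Talagrand's inequality; see Boucheron et al., 2013). Also, by Hoeffding's inequality and a net, $\|E_{TT}\|+\|(J-S)_{TT}\|\le C\sqrt{|T|+t}$ with probability $1-e^{-t}$, for each $T\subset[n]$.

**(T2)** Let $F$ have $m$ rows and independent, centered, bounded entries, and let $N$ be deterministic. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013) and a net, with probability $1-2e^{-t}$ for symmetric $N$,
$$\|FNF^\top-\mathbb EFNF^\top\|\le C\|N\|_F\sqrt{m+t}+C\|N\|(m+t).$$
In particular, $\|FN\|\le C\|N\|\sqrt{\operatorname{rank}N+m+t}$ for any $N$.

**(T3)** After adding a diagonal of norm $O(n^{-1/2})$, $H$ is a generalized Wigner matrix. The local law and rigidity (Erdős et al., 2012, Theorems 2.1 and 2.2) give the following with high probability. The top $k$ eigenvalues of $H$ are $\approx2$. For each $c$, at most $n^{1-c'}$ eigenvalues exceed $2-n^{-c}$. For $\eta=1/\log n$,
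$$[(2+\eta-H)^{-1}]_{jj}=1+O(\sqrt\eta),\qquad \operatorname{tr}(2+\eta-H)^{-2}\le Cn\eta^{-1/2}.$$

**(T4)** Let $\mathbf X$ be a sum of independent centered symmetric matrices of size $O(n)$ and norm $O(n^{-1/2})$. Suppose that $\|\mathbb E\mathbf X^2\|=O(1)$ and that the covariance matrix of its entries has norm $O(1/n)$. For deterministic $M\succ0$,
$$\mathbb E\lambda_{\max}\big(\mathbf X-M^{-1}-\mathbb E[\mathbf XM\mathbf X]\big)\le Cn^{-1/6}\log n.$$
This combines the sharp matrix concentration theorem of Brailovskaya and van Handel (2024, Section 2.3) with Lehner's (1999) formula, by which the corresponding free operator is nonpositive.

**(T5)** If $Y^\top Y_0$ is symmetric positive semidefinite and $N=Y-Y_0$, then
$$\|NN^\top\|_F+\|Y_0N^\top\|_F\le C\|YY^\top-Y_0Y_0^\top\|_F .$$
The bound on $NN^\top$ is from Ge et al. (2017). The other follows because symmetry of $Y_0^\top N$ gives $\|Y_0N^\top+NY_0^\top\|_F\ge\|Y_0N^\top\|_F$.

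Call a deterministic partition of $[n]$ *fine* if it has at most $\sqrt n$ cells and $x_i\approx x_j$ within cells. Let $\bar s_{ij}\approx s_{ij}$ be the largest entry of $S$ in the block containing $(i,j)$. Given $T\subset[n]$ with $|T|\le n^{0.9}$, refine the partition by making each element of $T$ a cell.

For a cell $\gamma$ of size $n_\gamma$, let $P_\gamma$ project onto the vectors supported on $\gamma$ with sum zero. Let $S_\gamma=\operatorname{diag}(\bar s_{ij})_j$ for $i\in\gamma$. Then $P=I-\sum_\gamma P_\gamma$ projects onto the vectors that are constant on cells.

**Lemma B.1.** *Fix a fine partition. With high probability, for all such $T$ and all symmetric $\Delta$ of rank at most $2d$,*
$$\tfrac12\langle E,\Delta\rangle\le\sum_\gamma\sqrt{n_\gamma}\,\|P_\gamma\Delta S_\gamma^{1/2}\|_*+n^{1/2-c}\|\Delta\|_F .$$

*Proof.* Normalize $\|\Delta\|_F=1$. Write $\Delta=V\Lambda V^\top$, where $\Lambda$ is a $2d\times2d$ diagonal sign matrix and $\|V\|_F\le C$. Put $\beta=n^{1/25}$ and $\mathbf X=n^{-1/2}E\otimes\Lambda$. For $\beta^{-1}I\preceq M_\gamma\preceq\beta I$, with $M_\gamma=\beta^{-1}I$ on singleton cells, set
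$$M=\sum_\gamma P_\gamma\otimes M_\gamma+\beta P\otimes I .$$
The off-diagonal blocks of $\mathbb E[\mathbf XM\mathbf X]$ have total norm at most $C\|M\|_F/n\approx0$. Since $\beta\operatorname{tr}P/n\approx0$, its $i$th diagonal block is at most $\sum_\gamma(n_\gamma/n)(S_\gamma)_{ii}\Lambda M_\gamma\Lambda+n^{-c}I$.

By (T4) and (T1), $\mathbf X\preceq M^{-1}+\mathbb E[\mathbf XM\mathbf X]+\beta^{-1}I$ except with probability $C\exp(-cn^{0.92})$. This permits a union bound over $T$, $\Lambda$ and a $1/n$-net of the $(M_\gamma)$. Testing on the vectorization of $V$ gives
$$n^{-1/2}\langle E,\Delta\rangle\lessapprox\sum_\gamma\Big\{\operatorname{tr}(M_\gamma^{-1}V^\top P_\gamma V)+\frac{n_\gamma}n\operatorname{tr}(M_\gamma\Lambda V^\top S_\gamma V\Lambda)\Big\}.$$
The infimum of a summand over all $M_\gamma\succ0$ is $2\sqrt{n_\gamma/n}\,\|P_\gamma\Delta S_\gamma^{1/2}\|_*$. Clipping the eigenvalues of the $M_\gamma$ to $[\beta^{-1},\beta]$ costs $O(\beta^{-1})$ in total. ∎

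Call $u\in\mathbb R^n$ an *edge vector* if $|u|\le C$ and $u^\top(2-H)u\approx0$. By (T3), edge vectors satisfy $Hu\approx2u$, and sums of two edge vectors are edge vectors.

**Lemma B.2.** *Fix a fine partition and $f,f'\in[-C,C]^n$. Let $f'$ be deterministic, and let $f$ be deterministic or a function of one row of $A$. With high probability, all edge vectors satisfy $Pu\approx0$, and hence $u_T\approx0$, uniformly in $T$. They also satisfy*
$$\sum_jf_ju_j^2\approx\frac{|u|^2}n\sum_jf_j,\qquad n^{-1/2}f^\top u\approx0,\qquad n^{-1/2}(f\circ u)^\top Hf'\approx0 .$$

*Proof.* First suppose that $f,f'$ are deterministic and constant on cells. For $|t|\le1$ let
$$\Delta=uu^\top+tn^{-1/2}\{(f\circ u)f'^\top+f'(f\circ u)^\top\}.$$
Then $P_\gamma\Delta=P_\gamma u\,(u+tn^{-1/2}f_\gamma f')^\top$. Apply Lemma B.1 to $\bar D\Delta\bar D$, where $\bar D$ approximates $D$ and is constant on cells. This gives
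$$u^\top Hu+2tn^{-1/2}(f\circ u)^\top Hf'\lessapprox2\sum_\gamma|P_\gamma u|\sqrt{\beta_\gamma(t)},\tag{2}$$
where $\beta_\gamma(t)=n^{-1}\sum_{i\in\gamma}\sum_j\tau_{ij}(u_j+tn^{-1/2}f_\gamma f_j')^2$.

Since $\sum_\gamma\beta_\gamma(0)=|u|^2$, the case $t=0$ yields
$$|Pu|^2+\sum_\gamma\Big(|P_\gamma u|-\sqrt{\beta_\gamma(0)}\Big)^2\approx0 .$$
So $Pu\approx0$ and $n^{-1/2}f^\top u\approx0$. Also, the cell masses $|u_\gamma|^2$ are invariant, up to $n^{-c}$ in $\ell^1$, under the Markov kernel that $\tau/n$ induces on cells. This kernel dominates a constant multiple of its stationary law $(n_\gamma/n)$, so it is a strict contraction in total variation. Hence $\sum_\gamma\big||u_\gamma|^2-|u|^2n_\gamma/n\big|\approx0$, which proves the first relation. Because $Pu\approx0$, the right side of (2) is $\lessapprox2|u|^2+Ct^2$. Taking $t=\pm n^{-c}$ with small $c$ proves the third.

General deterministic $f,f'$ are nearly constant on the cells of some fine partition, so the same conclusions hold. If $f$ depends on row $l$, resample that row to obtain $\tilde H$ independent of $f$. Since $u_l\approx0$, $u$ is an edge vector of $\tilde H$. Hoeffding's inequality gives $n^{-1/2}(H-\tilde H)f'\approx0$, so the deterministic case applies. ∎

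From now on we write $Y=[X+\Xi,n^{1/4}G]$ and identify $Y$ with $v=[\Xi,G]$. Put
$$U=D^{-1}G/\sqrt2,\qquad \tilde y_j=\big(n^{-1/2}(x_j+\xi_j),\,g_j\big),\qquad a_j=(\alpha_j,b_j)=\sqrt n\,(\xi_j,g_j).$$
Then
$$\Delta_{ij}=a_i^\top\tilde y_j+x_i^\top\xi_j.\tag{3}$$
Call $v$ *regular* if $Y\in\mathcal Y$, $\Xi\approx\Xi^*$, $U^\top U\approx I$, and the columns of $U$ are edge vectors.

By second moments and (T1), with high probability $\sum_i\xi_i^{*\top}\mathcal I_i\xi_i^*\approx r$, and $P\Xi^*\approx0$ when $T=\emptyset$.

**Lemma B.3.** *Let $\mathcal J_i=\mathcal I_i\oplus(2/w_i)I_k$. With high probability, uniformly over $i$ and regular $v$,*
$$\sum_jJ_{ij}\tilde y_j\tilde y_j^\top\approx\sum_js_{ij}\tilde y_j\tilde y_j^\top\approx\mathcal J_i,\qquad \sum_jJ_{ij}\tilde y_j\xi_j^\top\approx0,$$
$$\sum_j\Delta_{ij}^2|\tilde y_j|^2\approx0,\qquad \frac1n\sum_{j,l}\Delta_{jl}^4\approx0 .$$

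*Proof.* In the first line, replace $\tilde y_j$ by $(n^{-1/2}x_j,g_j)$ and $\xi_j$ by
$$\xi_j^*=(nw_j)^{-1/2}\mathcal I_j^{-1}(HD^{-1}X)_j .$$
Entries involving $G$ are covered by Lemma B.2 and polarization. The others follow from Hoeffding's inequality, conditionally on row $i$ for those involving $\Xi^*$.

At most $n^{0.9}$ rows have $|g_j|^2>Cn^{-0.9}$, and by Lemma B.2 their total mass is $\approx0$. All rows have $|g_j|^2\le R^2/\sqrt n$. Hence $\sqrt n\sum_j|g_j|^4\approx0$. The second line now follows from $\|\Xi\|_{2,\infty}\approx0$ and $|\Delta_{ij}|\le C(|\xi_i|+|\xi_j|)+\sqrt n|g_i||g_j|$. ∎

**Proposition B.4.** *With high probability, every maximum likelihood embedding is regular.*

*Proof. Step 1: crude bounds.* By (1), Hoeffding's inequality and a net, simultaneously for all $T\subset[n]$ and $Y\in\mathcal Y$,
$$\sum_{i<j\in T}\ell_{ij}(\Delta_{ij})\le C|T|\log n-c\|\Delta_{TT}\|_F^2.\tag{4}$$
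A maximizer has $\ell\ge0$, so $\|\Delta\|_F^2\le Cn\log n$. By (T5), $\|v\|_F\le\log n$.

Replacing row $i$ by $(x_i,0)$ cannot increase $\ell$. Since $\sum_j|y_j-(x_j,0)|\le n^{3/4}\log n$, Hoeffding's inequality and a net give
$$0\le\sum_j\ell_{ij}(\xi_i^\top x_j)+Cn^{3/4}\log n\le-cn|\xi_i|^2+Cn^{3/4}\log n .$$
Thus $\|\Xi\|_{2,\infty}\le n^{-1/9}$.

*Step 2: quadratic expansion.* Take any $Y\in\mathcal Y$ obeying these two bounds on $v$ and $\Xi$. Let $Z=n^{1/4}G$ and $T=\{j:|z_j|>n^{-1/9}\}$, so that $|T|\le n^{3/4}$. Fix a fine partition, refine it by $T$, and put
$$\bar X=PX,\qquad \tilde\Delta=\bar X\Xi^\top+\Xi\bar X^\top+ZZ^\top,\qquad \Omega_{ij}=\sqrt{\bar s_{ij}}\,\tilde\Delta_{ij}.$$
Then $\|\Delta-\tilde\Delta\|_F\le n^{1/2-c}$.

Off $T\times T$ we have $|\Delta_{ij}|\le Cn^{-1/9}$, and we expand $\ell_{ij}$ to second order. The matrix of these squared entries has bounded rank and Frobenius norm at most $n^{1/2-c}$, so (T1) lets us replace $J$ by $S$. On $T\times T$ we use (4) and $\|E_{TT}\|\le C\sqrt{|T|\log n}$. Since $\|\Omega_{TT}\|_F\le\|P\Omega P\|_F$, we obtain
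$$\ell(Y)\le\tfrac12\langle E,\tilde\Delta\rangle-\tfrac14\|\Omega\|_F^2+(\tfrac14-c)\|P\Omega P\|_F^2+n^{1-c}.\tag{5}$$

If $Pv\approx0$, the three terms of $\tilde\Delta$ lie, up to negligible errors, in different blocks of the decomposition given by $P$ and $I-P$. With $V_i=\sum_j\tau_{ij}u_ju_j^\top$, (5) then becomes
$$\frac{\ell(Y)}n\lessapprox\frac r2-\frac12\sum_i(\xi_i-\xi_i^*)^\top\mathcal I_i(\xi_i-\xi_i^*)+\operatorname{tr}U^\top HU-\sum_iu_i^\top V_iu_i.\tag{6}$$
When also $T=\emptyset$, (6) holds with $\approx$.

Apply this with $\Xi=\Xi^*$, and with $U$ the top $k$ eigenvectors of $H$ after zeroing the rows longer than $n^{-0.4}$. Lemma B.2 gives $Pv\approx0$ and $V_i\approx I$. Therefore
$$r/2+k\lessapprox\ell(\hat Y)/n.\tag{7}$$

*Step 3: a matching upper bound.* Return to a maximizer. The matrix $P_\gamma\Omega=P_\gamma\tilde\Delta S_\gamma^{1/2}$ has rank at most $d$, and $P_\gamma\Omega(I-P)$ has rank at most $k$. Denote their ordered singular values by $\phi_{\gamma p}$ and $\phi'_{\gamma p}\le\phi_{\gamma p}$. By symmetry of $\Omega$,
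$$\|\Omega\|_F^2=\|P\Omega P\|_F^2+\sum_{\gamma,p}(2\phi_{\gamma p}^2-\phi_{\gamma p}'^2).$$
Insert this and Lemma B.1 into (5). Each pair $(\gamma,p)$ contributes $\sqrt{n_\gamma}\phi-\frac12\phi^2+\frac14\phi'^2$. This is at most $n_\gamma/2$ if $p>k$, and at most $n_\gamma-\frac18(\phi'-2\sqrt{n_\gamma})^2$ if $p\le k$. Comparison with (7) gives
$$n^{-1/2}P\tilde\Delta P\approx0,\qquad \frac1n\sum_\gamma\sum_{p\le k}(\phi'_{\gamma p}-2\sqrt{n_\gamma})^2\approx0.\tag{8}$$
The Procrustes rotation makes $X^\top G=0$ and $X^\top\Xi$ symmetric. Expanding the squared norm in the first relation therefore gives $Pv\approx0$. The second then gives $\|G\|_F\le C$.

*Step 4: the Sinkhorn equation.* Choose $i\in\gamma$ and put
$$W_\gamma=\frac{n}{2n_\gamma w_i}G^\top P_\gamma G,\qquad V_\gamma'=\frac{w_i}2G^\top(I-P)S_\gamma(I-P)G .$$
The eigenvalues of $W_\gamma V'_\gamma$ are $\phi_{\gamma p}'^2/(4n_\gamma)$. Writing $\gamma(j)$ for the cell of $j$, we have $V_\gamma'\approx V_i\approx n^{-1}\sum_j\tau_{ij}W_{\gamma(j)}$. By (8), $W_{\gamma(j)}\succeq cI$ for at least half of the $j$, so every $V_i\succeq cI$. Using (8) again,
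$$V_i\approx\frac1n\sum_j\tau_{ij}V_j^{-1}\quad\text{for all }i.\tag{9}$$

Let $\mu\ge1$ be the largest eigenvalue of any $V_i$ or $V_i^{-1}$. Choose $i$ and a unit $e$ with $e^\top V_ie=\beta\in\{\mu,1/\mu\}$. The numbers $e^\top V_j^{-1}e$ lie in $[1/\mu,\mu]$, and by (9) their weighted mean is close to the endpoint $\beta$. So $n^{-1}\sum_j|e^\top V_j^{-1}e-\beta|\approx0$, and (9) gives $e^\top V_je\approx\beta$ for all $j$. For some $j$, then,
$$2\beta\approx e^\top(V_j+V_j^{-1})e\in[2,\mu+1/\mu],$$
which forces $\mu\approx1$.

Thus $V_i\approx I$ and $U^\top U=n^{-1}\sum_iV_i\approx I$. Now (6), (7) and (T3) give $\Xi\approx\Xi^*$ and $\operatorname{tr}U^\top HU\approx2k$. ∎

## C Delocalization Results

Regularity still allows rows of $\hat Z$ of constant size. To exclude them, we show that
$$t_l=(1+|\hat b_l|)\big(1+|\hat b_l|+|(E\hat v)_l|\big)$$
is $O(\log n)$ for every $l$. We work on the events of Appendix B. All $o(\cdot)$ terms are uniform.

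### C.1 Main Estimates

**Lemma C.1.** *With high probability, for every maximizer there are $\mu_l\ge0$, vanishing unless $|\hat b_l|\ge cn^{1/4}$, such that*
$$\big(\sqrt n\,\mathcal I_l\xi_l^*+n^{-1/2}(E\hat\Xi)_l,\ (E\hat G)_l\big)-\mathcal J_l\hat a_l=\mu_l(x_l+\hat\xi_l,\ \hat b_l)+O\big(n^{-c}(1+|\hat a_l|)\big).\tag{10}$$
*Moreover, $|\hat a_l|^2\le C(t_l+\log n)$ and $t_l\le n^{3/4-c}$.*

*Proof.* By (3), $\nabla_{a_l}\ell=\sum_j\ell'_{lj}(\Delta_{lj})\tilde y_j$. Expand $\ell'_{lj}(\Delta)=E_{lj}-J_{lj}\Delta+O(\Delta^2)$ and apply Lemma B.3. Then (10) is the Lagrange condition for the constraint $|y_l|\le R$.

If $\mu_l>0$, the second block of (10) gives $\mu_l\le Ct_ln^{-1/2}+Cn^{-1/4}|\hat a_l|$. Since $t_l\le Cn^{3/4}$, the first block then bounds $|\hat\alpha_l|$ as claimed.

Finally, $(H\hat U)_l\approx2\hat u_l\approx0$. Also $|(E\Xi^*)_l|\le C\sqrt{\log n}$, by Hoeffding's inequality after removing the term $E_{jl}$ from each $\xi_j^*$. Hence $|(E\hat v)_l|\le n^{1/2-c}$, while $|\hat b_l|\le Rn^{1/4}$. ∎

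Fix a deterministic $Q\subset[n]$ with $\log n\le m=|Q|\le n^{3/4-c}$. The *cavity data* are the edges within $Q^c$. Let $\ell^\circ$ and $H^\circ$ be the corresponding parts of $\ell$ and $H$. The block $F=E_{QQ^c}$ is independent of the cavity data. A matrix with rows indexed by $Q^c$ is called regular if it becomes regular when padded with zeros.

With $\eta=1/\log n$, define on such matrices
$$\mathcal A[\Xi,G]=\big[(\mathcal I_j\xi_j)_j,\ D^{-1}(2-H^\circ)D^{-1}G\big],$$
$$\mathcal R[\Xi,G]=\big[(\mathcal I_j^{-1}\xi_j)_j,\ D(2+\eta-H^\circ)^{-1}DG\big].$$
For $b\in\mathbb R^{Q\times k}$ put
$$h=F^\top[X_Q,b],\qquad \delta=\mathcal Rh/n .$$
Thus $h$ is the field that $Q$ exerts on the other vertices, and $\delta$ is their regularized linear response. Let $\delta^{(T)}$ be $\delta$ with the rows in $T$ set to zero. Let $\mathcal L_l=n^{-1}\sum_js_{lj}\mathcal I_j^{-1}$.

**Lemma C.2.** *With high probability, uniformly over $\|b\|_F^2\le2m\log\log n$, $|T|\le n^{0.9}$ and regular $v$:*

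*(a) $\|\delta\|_F\le\eta^{-1/3}\sqrt{m/n}$ and $\|h-n\mathcal A\delta\|_F\le\frac12\eta^{2/3}\sqrt{mn}$;*

*(b) $F\delta$ is within $\eta^{1/3}\sqrt m$, in Frobenius norm, of the matrix with rows $(\mathcal L_lx_l,\ b_l/w_l)$;*

*(c) $n^{1/4}\|\delta\|_{2,\infty}\approx0$ and $\|\delta_T\|_F\le n^{-c}\sqrt{m/n}$;*

*(d) $\|\nabla^2\ell^\circ(v)\delta^{(T)}+n\mathcal A\delta\|_F\le n^{-c}\sqrt{mn}$.*

*Proof.* Let $N^\circ=(2+\eta-H^\circ)^{-1}$. It differs from the corresponding block of $(2+\eta-H)^{-1}$ by a matrix of rank at most $m$ and norm $O(\log n)$. So (T2) and (T3) give, in spectral norm,
$$n^{-1}FDN^\circ DF^\top=\operatorname{diag}(1/w_l)+O(\sqrt\eta),\qquad \|N^\circ DF^\top\|\le C\eta^{-1/4}\sqrt n .$$
For the first $r$ columns, apply (T2) to the diagonal matrices formed from entries of $\mathcal I_j^{-1}$. Since $h-n\mathcal A\delta=[0,\ \eta D^{-1}N^\circ DF^\top b]$, this proves (a) and (b).

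Each column of $\delta$ is a sum of at most $d$ vectors $n^{-1}NF^\top\beta$. Here $N$ depends only on the cavity data, $\|N\|\le C\log n$, and $|\beta|\le\sqrt m\log n$. Hoeffding's inequality gives $\|\delta\|_{2,\infty}\le Cm(\log n)^3/n$. The rest of (c) follows from (T2) and a union bound over $T$.

For (d), we first claim that
$$\max_{i\notin Q}\Big\|\sum_{j\notin Q}J_{ij}\,(\tilde y_j,\xi_j)\,\delta_j^\top\Big\|\le n^{-c}\sqrt{m/n}.\tag{11}$$
Let $\Xi^{*\circ}\approx\Xi^*$ be defined like $\Xi^*$, using only cavity scores. Consider the span of the columns of $X_{Q^c}$ and $\Xi^{*\circ}$, together with $Du$ for the eigenvectors $u$ of $H^\circ$ with eigenvalue above $2-n^{-c}$, where $c$ is small. This space depends only on the cavity data. It has dimension at most $n^{1-c'}$, by (T3) and interlacing. The columns of $[\tilde Y,\Xi]$ are within $n^{-c''}$ of it, so (11) follows from (T2).

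Write $\delta_j=(\dot\xi_j,\dot g_j)$ and $\Gamma_{ij}=\ell'_{ij}(\Delta_{ij})$. Row $i$ of $n^{-1}\nabla^2\ell^\circ(v)\delta$ is
$$\sum_j\Gamma_{ij}\big(n^{-1}\dot\xi_j,\ n^{-1/2}\dot g_j\big)+\sum_j\ell''_{ij}(\Delta_{ij})\,\tilde y_j\big(\tilde y_j^\top\delta_i+\delta_j^\top\tilde y_i\big).$$
We have $\|\Gamma\|\le\|E\|+C\|\Delta\|_F\le C\sqrt n$. So the $\dot\xi$ term in the first sum is negligible, and $\|\nabla^2\ell^\circ\|\le Cn$. By (c), we may therefore replace $\delta^{(T)}$ by $\delta$.

By Lemma B.3, $\|\Gamma-E+J\circ\Delta\|_F\le n^{1/2-c}$. By (3) and (11), the contribution of $J\circ\Delta$ is negligible. In the second sum, Lemma B.3 lets us replace $\ell''_{ij}$ by $-J_{ij}$, and then (11) removes the term containing $\delta_j$. What remains is $(0,\ n^{-1/2}(E\dot G)_i)-\mathcal J_i\delta_i=-(\mathcal A\delta)_i$. ∎

We now define a set $\mathcal K$ of near-critical points of $\ell^\circ$. It consists of the regular $v\in\mathbb R^{Q^c\times d}$ for which there is a set $T$, with $|T|\le n^{0.9}$, such that
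$$|y_j|\le R-c_0/4\ \text{ for }j\notin T,\qquad \|(\nabla\ell^\circ(v))_{T^c}\|_F\le\eta^{2/3}\sqrt{mn}.$$
Here regularity is defined with $\Xi^{*\circ}$ and a fixed small exponent. Thus $\mathcal K$ is compact and depends only on the cavity data.

Call $b$ *admissible* if $\|b\|_F^2\le C_1m$ and $\|b\|_{2,\infty}\le c_0n^{1/4}/2$, where $C_1$ is a large constant. For $l\in Q$ put
$$\psi_l(v,b)=x_l^\top(F\Xi)_l+b_l^\top(FG)_l-\frac{|b_l|^2}{2w_l}-k .$$

**Lemma C.3.** *With high probability, for every maximizer with $\|\hat a_Q\|_F^2\le m\log\log n$ there is $v^\circ\in\mathcal K$ with the following two properties. First, up to an error of Frobenius norm $2\eta^{1/3}\sqrt m$,*
$$(Fv^\circ)_l=(E\hat v)_l-(\mathcal L_lx_l,\ \hat b_l/w_l),\qquad l\in Q.\tag{12}$$
*Second, for all $v\in\mathcal K$ and admissible $b$,*
$$\ell^\circ(v)+\sum_{l\in Q}\psi_l(v,b)\le\ell^\circ(v^\circ)+\sum_{l\in Q}\psi_l(v^\circ,\hat b)+o(m).\tag{13}$$

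*Proof.* Let $T=\{j:|\hat y_j|>R-c_0/2\}$, so that $|T|\le C\sqrt n$. Put $v^\circ=\hat v_{Q^c}-\delta^{(T)}$, with $\delta$ computed from $\hat b$. It is regular by Lemma C.2(a,c).

The gradient of $\ell-\ell^\circ$ in $v_j$ at the maximizer is $\sum_{l\in Q}\Gamma_{lj}(x_l+\hat\xi_l,\hat b_l)$. These rows form a matrix within $C(m+\|\hat a_Q\|_F^2)\le n^{-c}\sqrt{mn}$ of $h$. The full gradient vanishes off $T$. Integrating Lemma C.2(d) along the segment from $\hat v_{Q^c}$ to $v^\circ$ shows that, off $T$,
$$\nabla\ell^\circ(v^\circ)=-h+n\mathcal A\delta+O(n^{-c}\sqrt{mn}).$$
Hence $v^\circ\in\mathcal K$. Equation (12) follows from Lemma C.2(b,c) and $\|E_{QQ}\|\le C\sqrt m$.

Now take $v\in\mathcal K$ with its set $T$, and either an admissible $b$ or $(v,b)=(v^\circ,\hat b)$. Build $Y$ from $v+\delta^{(T)}$ on $Q^c$ and $a_l=(\hat\alpha_l,b_l)$ on $Q$. Then $Y\in\mathcal Y$, and in the second case $Y=\hat Y$. By Lemma C.2 and the definition of $\mathcal K$,
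$$\ell^\circ(v+\delta^{(T)})=\ell^\circ(v)-\tfrac12\langle h,\delta\rangle+o(m).$$

For the edges between $Q$ and $Q^c$, expand to second order using (3) and Lemma B.3. The cubic remainder for row $l$ is $O(n^{-c}(1+|a_l|^2))$. These edges contribute
$$\langle h,v+\delta\rangle-\sum_{l\in Q}|b_l|^2/w_l+\Upsilon+o(m),$$
where the following quantity does not depend on $(v,b)$:
$$\Upsilon=\sum_{l\in Q}\Big\{n^{-1/2}\hat\alpha_l^\top(FX_{Q^c})_l-\tfrac12\hat\alpha_l^\top\mathcal I_l\hat\alpha_l-\tfrac12\sum_jJ_{lj}(x_l^\top\xi_j^*)^2\Big\}.$$
Edges within $Q$ contribute $o(m)$, because $\Delta_{QQ}$ has bounded rank and $\|\Delta_{QQ}\|_F\le m\log n/\sqrt n$.

By Lemma C.2(b), $\langle h,\delta\rangle=\sum_l(x_l^\top\mathcal L_lx_l+|b_l|^2/w_l)+o(m)$. Altogether, $\ell(Y)=\ell^\circ(v)+\sum_l\psi_l(v,b)+o(m)$, plus a term that does not depend on $(v,b)$. Optimality of $\hat Y$ gives (13). ∎

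### C.2 Proof of Delocalization

We will take $Q=B\cup\{i\}$. Let $\Sigma$ be a $B\times Q^c$ matrix of independent random signs, and let $\sigma$ be one of its rows. For a set $K$ of matrices with rows indexed by $Q^c$, at most $d$ columns and Frobenius norm $O(1)$, define
$$\omega(K)=\mathbb E\sup_{N\in K}|N^\top\sigma|,\qquad q(K)=\mathbb E\sup_{N\in K}\big(\|\Sigma N\|_F^2-|B|\,\|N\|_F^2\big).$$
Expectations are conditional on the cavity data, on which $K$ may depend. We need three comparisons.

First, symmetrization and contraction give $\mathbb E\varphi(F_B)\le\mathbb E\varphi(C\Sigma)$ for convex $\varphi$, and likewise for row $i$. By (T1), with high probability,
$$\sup_{N\in K}|(FN)_l|\le C\omega(K)+C\sqrt{\log n},\qquad l\in Q.\tag{14}$$

Second, for a small constant $\rho$, couple each pair $(F_{lj},\Sigma_{lj})$ independently, with density $1+\rho\Sigma_{lj}F_{lj}/(s_{lj}\sqrt{w_l})$ relative to the product of the marginals. Then
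$$\mathbb E[F_{lj}\mid\Sigma]=\rho\Sigma_{lj}/\sqrt{w_l},\qquad \mathbb E[F_{lj}^2\mid\Sigma]=s_{lj}+c_{lj}\Sigma_{lj},\tag{15}$$
with deterministic $c_{lj}$.

Third, if $a^\top a\succeq c|B|I$, then
$$\mathbb E\sup_{N\in K}\langle a,\Sigma N\rangle\ge c'\sqrt{|B|}\,\big(\omega(K)-C\big).\tag{16}$$
Indeed, Maurer (2016) shows that
$$\mathbb E\sup_N\sum_j\sigma_jf_j(N)\le\sqrt2\,\mathbb E\sup_N\sum_{l,j}\Sigma_{lj}\varphi_j(N)_l$$
whenever $|f_j(N)-f_j(N')|\le|\varphi_j(N)-\varphi_j(N')|$. Take $\varphi_j=aN_j$ and $f_j=\sqrt{c|B|}\,e^\top N_j$, where $N_j$ is row $j$, and sum over coordinate vectors $e$.

**Proposition C.4.** *With high probability, every maximizer has $\max_it_i\le C\log n$.*

*Proof.* We choose a large constant $L_0$, and then a much larger $C_*$. The other constants in this proof depend on neither.

For each $i$, each dyadic $\lambda\in[C_*\log n,n^{3/4-c}]$ and each $L\in\{1,L_0\}$, fix a partition of $[n]\setminus\{i\}$ into blocks $B$ with
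$$L\lambda\le|B|\le3L\lambda,\qquad X_B^\top X_B\succeq c|B|I .$$
Such a partition exists, since a random one has these properties by Hoeffding's inequality. There are at most $n^3$ resulting sets $Q=B\cup\{i\}$. We may therefore assume that all high probability events below hold for all of them. Note that $o(m)=o(\lambda)$ and $\sqrt{m\log n}\le\lambda$.

Suppose that $\lambda\le t_i\le2\lambda$ for some maximizer. We derive a contradiction.

*Step 1: an ordinary block.* Put
$$\chi_l=x_l^\top(E\hat\Xi)_l-x_l^\top\mathcal L_lx_l+\hat b_l^\top(E\hat G)_l-\frac{3|\hat b_l|^2}{2w_l}-k .$$
Regularity gives, term by term, the averaging identity
$$\frac1n\sum_l\chi_l\approx r-r+4k-3k-k=0 .$$
By (10), $\chi_l\ge-C(1+|(E\hat\Xi)_l|)-n^{-c}|\hat a_l|^2$. Also $\|E\hat\Xi\|_F^2+\|\hat a\|_F^2\le Cn$. So deleting $o(n)$ vertices leaves $\sum\chi_l\le o(n)$.

Delete $i$ and all blocks with $\|\hat a_B\|_F^2>\frac12|B|\log\log n$. Some remaining block has $\sum_{l\in B}\chi_l\le o(m)$. Since $|\hat a_i|^2\le C\lambda$, Lemma C.3 applies to this block. With $\Psi=\sum_{l\in B}\psi_l$, (12) gives
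$$\Psi(v^\circ,\hat b)\le o(m),\qquad \psi_i(v^\circ,\hat b)\le C\lambda .$$

*Step 2: the block gains little.* If $v\in\mathcal K$ is chosen independently of row $i$ of $F$, and $b_i=0$, then $\psi_i(v,b)\ge-C\sqrt{\log n}$. For such $v$, (13) gives
$$\ell^\circ(v)+\Psi(v,b)\le\ell^\circ(v^\circ)+C\lambda.\tag{17}$$
First let $v$ maximize $\ell^\circ$ on $\mathcal K$, and take $b_l=w_l(FG)_l$ for $l\in B$. Then $\Psi$ is a sum of independent subexponential variables, whose means are $\approx0$ by Lemma B.3. With high probability $b$ is admissible and $\Psi\ge-C\lambda$. Hence $v^\circ$ belongs to
$$\mathcal K_\lambda=\{v\in\mathcal K:\ell^\circ(v)\ge\max_{\mathcal K}\ell^\circ-C_2\lambda\},$$
which depends only on the cavity data.

Next let $\Psi^*$ be the maximum of $\Psi$ over $v\in\mathcal K_\lambda$ and admissible $b$. Applying (17) to its maximizer gives $\Psi^*\le C\lambda$. As a function of $F_B$, $\Psi^*$ is convex and $C\sqrt m$-Lipschitz. So (T1) gives
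$$\mathbb E\Psi^*\le C_3\lambda.\tag{18}$$

*Step 3: the case $L=1$.* Fix a sign matrix $b$ such that $[X_B,b]$ has Gram matrix at least $cmI$; a random choice works. Then $\Psi^*\ge\sup_{\mathcal K_\lambda}\langle[X_B,b],F_Bv\rangle-Cm$. By (15), Jensen's inequality, (16) and (18), $\omega(\mathcal K_\lambda)\le C\sqrt\lambda$.

Now (14) and (12) give $|(E\hat v)_i|\le C\sqrt\lambda$. From the definition of $t_i$,
$$|\hat b_i|\ge c\sqrt\lambda,\qquad\text{and hence}\qquad\lambda\le C\sqrt n.\tag{19}$$

*Step 4: the case $L=L_0$.* By (10), $\hat b_i^\top(E\hat G)_i\ge2|\hat b_i|^2/w_i-o(\lambda)$. The response in (12) accounts for only half of this, so $|(FG^\circ)_i|\ge c\sqrt\lambda$ by (19). By (14), the set $K$ of $G$-parts of $\mathcal K_\lambda$ has $\omega(K)\ge c\sqrt\lambda$.

Adding or deleting one matrix changes $\omega$ by $O(1)$ and $q$ by $O(\sqrt m)$. Choose a finite subset of $K$ with $c_1\sqrt\lambda\le\omega\le2c_1\sqrt\lambda$, for a small constant $c_1$, and apply Lemma C.6 below. Then delete elements, if necessary, until $q\le m$. The result is a set $K_0\subset K$ with
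$$\omega(K_0)\le2c_1\sqrt\lambda,\qquad c\lambda\sqrt{L_0}/\log L_0\le q(K_0)\le m .$$

By the first comparison, (T1) and (19), the choice $b_l=w_l(FG)_l$ is admissible for all $G\in K_0$, except with conditional probability $n^{-10}$. For this choice,
$$\Psi=\sum_{l\in B}\Big\{x_l^\top(F\Xi)_l+\frac{w_l}2|(FG)_l|^2-k\Big\}.$$
By (15) and Lemma B.3, its expectation given $\Sigma$ is
$$\tfrac12\rho^2\big(\|\Sigma G\|_F^2-|B|\|G\|_F^2\big)+(\text{a linear function of }\Sigma)+o(m).$$
Select $v$, with $G\in K_0$, to maximize the first term. The selection can be made even in $\Sigma$, so the linear term has mean zero. Thus
$$\mathbb E\Psi^*\ge\tfrac12\rho^2q(K_0)-o(m)\ge c\lambda\sqrt{L_0}/\log L_0 .$$
For large $L_0$ this contradicts (18). ∎

*Proof of Theorem 3.1.* Propositions B.4 and C.4 give (a), since $\hat b_l=n^{1/4}\hat z_l$. All $\mu_l$ then vanish, and the first block of (10) gives (b).

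For (c), take $0<t\le1$. Let $\mathcal U$ be the set of $u\in\mathbb R^n$ such that $\|u\|_\infty\le\log n/\sqrt n$, $\sum_j\tau_{ij}u_j^2\approx1$ for all $i$, and the empirical law of $\sqrt nu$ is at $W_2$ distance at least $t$ from $N(0,1)$. Pass to a $1/n$-net of $\mathcal U$ of size $e^{Cn\log n}$. By (T1) and Lemma C.5, $\max u^\top Hu$ is, up to $n^{-c}$, its expectation for Gaussian $H$ with the same variances.

We compare increments as in van Handel (2017). With $p=u-u'$ and $p'=u+u'$, the variance of $u^\top Hu-u'^\top Hu'$ is at most
$$\frac1n\sum_{i,j}\tau_{ij}\big(p_i^2p_j'^2+p_ip_i'p_jp_j'\big)\le\frac{4|p|^2+n^{-c}}n .$$
Let $g$ be standard Gaussian. Apply the Sudakov–Fernique inequality to the process $2g^\top u/\sqrt n$, with an independent variable of variance $n^{-1-c}$ added at each net point. This gives
$$\sup_{\mathcal U}u^\top Hu\lessapprox\mathbb E\sup_{\mathcal U}\big\{|u|^2+|g|^2/n-|u-g/\sqrt n|^2\big\}\lessapprox2-t^2,$$
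because the expected $W_2$ distance from the empirical law of $g$ to $N(0,1)$ is $\approx0$.

Each $u=\hat Ue$ satisfies the first two conditions defining $\mathcal U$, and has $u^\top Hu\approx2$. Taking $t=n^{-c}$ with small $c$ shows that $u\notin\mathcal U$, which is (c). ∎

### C.3 Auxiliary Estimates

The first lemma is a version of the Lindeberg argument of Chatterjee (2005).

**Lemma C.5.** *Let $\zeta_1,\dots,\zeta_m$ be independent centered vectors with at most $e^\nu$ coordinates, each of subexponential norm $O(1)$, where $1\le\nu\le cm$. Replacing them by Gaussian vectors with the same covariances changes $\mathbb E\max_t\sum_l\zeta_l(t)$ by at most $Cm^{1/3}\nu^{2/3}$.*

*Proof.* Replace the maximum by $\beta^{-1}\log\sum_t\exp(\beta\,\cdot)$, at cost $\nu/\beta$, and swap one summand $\zeta$ at a time. Given the others, we must expand $x\mapsto\beta^{-1}\log\sum_t\pi_te^{x\beta\zeta(t)}$ for a probability vector $\pi$. By Jensen's inequality, its third derivative on $[0,1]$ is at most
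$$8\beta^2\sum_t\pi_t|\zeta(t)|^3e^{\beta|\zeta(t)|}\sum_{t'}\pi_{t'}e^{\beta|\zeta(t')|}$$
in absolute value. This has mean $O(\beta^2)$ for small $\beta$. The total error is $O(\nu/\beta+m\beta^2)$; take $\beta=(\nu/m)^{1/3}$. ∎

**Lemma C.6.** *Let $K$ be a finite set of matrices $G$ with $k$ columns, $cI\preceq G^\top G\preceq CI$, and $\|G\|_{2,\infty}$ below a sufficiently small constant. Let $\Sigma$ have $m$ rows, and put $\omega=\omega(K)$ and $L=m/\omega^2$. If $L$ exceeds a large constant and $\omega\ge L$, then*
$$q(K)\ge c\,\omega\sqrt m/\log L .$$

*Proof.* Rotating individual elements of $K$ on the right changes neither $\omega$ nor $q$. We use the distance $\min_{O\in\mathbb O_k}\|G-G'O\|_F$, which by (T5) is comparable to $\|GG^\top-G'G'^\top\|_F$.

Let $\rho_0$ be a constant bounding the diameter, and put $\rho_s=2^{-s}\rho_0$. Let $s_*\asymp\log L$ be the first index with $\rho_{s_*}\le L^{-1/2}(\log L)^{-3/4}$. For a small constant $c_2$, put
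$$\nu_s=\Big(\frac{c_2\omega}{s_*\rho_s}\Big)^2 .$$
Then $2\le\nu_s\le Cm(\log L)^{-1/2}$ for $s\le s_*$.

Starting from $K_0=K$, we try to construct nested sets $K_s$, each within distance $\rho_s$ of some $G_s\in K_s$, such that $\omega(K_s)\ge\omega\{1-s/(2s_*)\}$. Rotate the elements of $K_s$ to align them with $G_s$, and take a maximal $\rho_{s+1}$-separated subset.

*Case 1: the subset has more than $e^{\nu_s}$ points.* Keep $\lceil e^{\nu_s}\rceil$ of them. Let $\zeta_l(G)$ be the centered version of
$$\rho_s^{-1}\sigma_l^\top(GG^\top-G_sG_s^\top)\sigma_l,$$
where $\sigma_l$ is row $l$ of $\Sigma$. These variables are uniformly subexponential, by the Hanson–Wright inequality. Their pairwise $L^2$ distances are at least $c$, because the bound on the rows makes the diagonal of $GG^\top-G'G'^\top$ a small part of its norm. Lemma C.5 and Sudakov's minoration give
$$q(K)\ge\rho_s\big(c\sqrt{m\nu_s}-Cm^{1/3}\nu_s^{2/3}\big)\ge c'\omega\sqrt m/s_*,$$
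and we are done.

*Case 2: the subset has at most $e^{\nu_s}$ points.* The balls of radius $\rho_{s+1}$ around them cover $K_s$. On each ball, $\max|(G-G_s)^\top\sigma|$ is convex and $\rho_s$-Lipschitz. By (T1) and $\mathbb E|G_s^\top\sigma|\le C$, one of these balls, $K_{s+1}$, satisfies
$$\omega(K_{s+1})\ge\omega(K_s)-C\rho_s\sqrt{\nu_s}-C\ge\omega(K_s)-\omega/(2s_*).$$
So the construction continues.

Suppose it reaches $s_*$, and write $G_*,\rho_*$ for the final center and radius. The differences $N=G-G_*$ form a set that contains $0$ and has width at least $\omega/3$. Put $\Theta(a)=\max_N\langle a,\Sigma N\rangle\ge0$.

Round $\Sigma G_*$ to the nearest point $\bar a$ of the grid $\sqrt{\rho_*}\,\mathbb Z^{m\times k}$. Completing the square gives
$$\|\Sigma G\|_F^2\ge\|\Sigma G_*\|_F^2+2\langle\bar a,\Sigma N\rangle-\|\Sigma G_*-\bar a\|_F^2 .$$
Hence $q(K)\ge2\mathbb E\Theta(\bar a)-Cm\rho_*$.

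With probability at least $1/2$, $cmI\preceq\bar a^\top\bar a\preceq CmI$. At most $e^{Cm\log L}$ grid points $a$ have this property. For each of them, $\mathbb E\Theta(a)\ge c\omega\sqrt m$ by (16), and $\Theta(a)$ is convex and $C\rho_*\sqrt m$-Lipschitz in $\Sigma$. By (T1) and a union bound,
$$q(K)\ge c\omega\sqrt m-C\rho_*m\sqrt{\log L}\ge\big(c-C(\log L)^{-1/4}\big)\,\omega\sqrt m .$$
This proves the lemma for large $L$. ∎
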